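# Automatic constraint satisfaction with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the automatic constraint satisfaction problem of Gong, Wang, Khoussainov and Bulatov, a finite automaton defines the relations and the constraints are listed one by one. They proved a dichotomy for a fixed automaton over the Boolean domain. We let a second automaton generate the scopes, so that an instance may have infinitely many constraints. Fix any finite domain and any class of deterministic automata defining the relations. We prove that the problem is in P if the relations have a common Siggers polymorphism, and NP-complete otherwise. All automata are part of the input.

The algorithm comes from a cutting-plane theorem. Any family of automatic constraints on $n$ variables that is preserved by a fixed Siggers operation can be solved with $O(n^2)$ calls to an oracle returning a violated constraint, in time polynomial in $n$ and the size of the answers. If nondeterministic input automata define the relations, our problem is PSPACE-complete even for Boolean relations closed under disjunction. For a fixed automaton, the dichotomy also holds when a context-free grammar generates the scopes.

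## 1 Introduction

An instance of the constraint satisfaction problem (CSP) has variables ranging over a finite domain $D$. Each of its constraints requires a tuple of variables, called the scope, to take a value in a given relation. If the relations come from a fixed finite language, the problem is in P or is NP-complete. Schaefer [17] proved this for $|D|=2$, and Bulatov [5] and Zhuk [18] proved it for all finite domains.

These theorems assume that the input is written out in full. Two parts of the input can be compressed.

– **The relations.** Succinct relations were studied by Chen and Grohe [8], and constraints defined by automata were used by Pesant [16]. Gong, Wang, Khoussainov and Bulatov [10] introduced the problem $\mathrm{AutCSP}(\mathcal A)$, in which the values on each scope must spell a word accepted by the automaton $\mathcal A$. Their main theorem extends Schaefer's dichotomy to $\mathrm{AutCSP}(\mathcal A)$ over $\{0,1\}$, and they ask whether a dichotomy holds for every automaton. Kalampakas [13] then proved tractability on every fixed finite domain in the presence of a fixed edge polymorphism.

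– **The set of constraints.** In those works every scope is listed. In linear programming, by contrast, exponentially many inequalities can be handled as long as a violated one can be found efficiently [11]. The corresponding question for the CSP is whether a polymorphism keeps an implicitly given family of constraints tractable.

We compress both parts. The scopes form a regular language over the alphabet $V$ of variables, given by an automaton $\mathcal B$. The task is to find $\varphi:V\to D$ such that
$$\varphi(\mathcal L(\mathcal B))\subseteq \mathcal L(\mathcal A).$$
Inclusions of this form, with languages substituted for the variables, go back to Conway [9]; see also [7]. Here each variable receives a single letter, and $\mathrm{AutCSP}(\mathcal A)$ is the case in which $\mathcal L(\mathcal B)$ is an explicit finite list.

We prove a dichotomy for this problem over every fixed finite domain, with deterministic automata $\mathcal A$ in the input. Section 2 gives the definitions, and Section 3 describes the results and their relation to earlier work. Sections 4–6 build the algorithm, and Section 7 proves the dichotomy.

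## 2 Preliminaries

We use the following **conventions**.

**1.** The finite domain $D$ is fixed, and our polynomial bounds may depend on it. The set $V$ of variables is finite and nonempty.

**2.** We write $[n]=\{1,\dots,n\}$ and identify tuples with words. The projection of $R$ onto a set $I$ of coordinates is $\pi_I R$. Maps act on words letter by letter, and operations act coordinatewise on words of equal length.

**3.** An automaton may be nondeterministic unless we call it a DFA. A DFA has a total transition function.

### 2.1 Automatic constraints and schemes

For an automaton $\mathcal A$ over $D$, let $\Gamma_{\mathcal A}=\{\mathcal L(\mathcal A)\cap D^k: k\ge1\}$. For a class $\mathcal K$ of automata, let $\Gamma_{\mathcal K}=\bigcup_{\mathcal A\in\mathcal K}\Gamma_{\mathcal A}$.

An **automatic constraint** is a pair $\langle\mathbf s,\mathcal A\rangle$, where $\mathbf s$ is a nonempty word over $V$. Its relation is $\mathcal L(\mathcal A)\cap D^{|\mathbf s|}$. An assignment $\varphi:V\to D$ satisfies it if $\varphi(\mathbf s)\in\mathcal L(\mathcal A)$.

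**Definition 2.1.** A **scheme** is a pair $\langle\mathcal B,\mathcal A\rangle$, where $\mathcal B$ is an automaton over $V$ and $\mathcal A$ is an automaton over $D$. An assignment $\varphi$ satisfies the scheme if $\varphi(\mathcal L(\mathcal B))\subseteq\mathcal L(\mathcal A)$.

An instance of $\mathrm{AutCSP}^*(\mathcal K)$ consists of $V$ and a finite list of schemes $\langle\mathcal B_i,\mathcal A_i\rangle$, with the promise that every $\mathcal A_i$ is in $\mathcal K$. The question is whether some assignment satisfies all the schemes. The size of the instance is $|V|$ plus the total size of its automata.

### 2.2 Examples

**Example 2.2.** The walks from $u$ to $v$ in a digraph form a regular language over its vertex set. One scheme therefore asks for a colouring of the vertices in which every such walk spells a word of $\mathcal L(\mathcal A)$.

A natural way to solve schemes is *constraint generation*. Keep a finite set of constraints, choose a solution of it, add a constraint that this solution violates, and repeat. The choice of solution matters.

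**Example 2.3.** Let $\mathcal L(\mathcal A)$ consist of the Boolean words that contain a $0$. Its relations are closed under conjunction. Let
$$\mathcal L(\mathcal B)=(x_1+y_1)(x_2+y_2)\cdots(x_m+y_m).$$
For each scope $\mathbf s$, the assignment that equals $1$ exactly on the variables of $\mathbf s$ violates only the constraint on $\mathbf s$. Thus none of the $2^m$ constraints is redundant, and constraint generation with these assignments takes $2^m$ rounds.

### 2.3 Polymorphisms

An operation is a **polymorphism** of a set of relations if each of the relations is closed under it. A **Siggers operation** satisfies $\sigma(r,a,r,e)=\sigma(a,r,e,a)$. An operation of arity at least two is **cyclic** if cyclic shifts of its arguments do not change its value. Neither definition requires idempotence.

A **term operation** of an algebra is a composition of its operations and projections. A **subuniverse** is a subset closed under its operations. A nonempty subuniverse $C$ of an algebra $B$ is **ternary absorbing** if some ternary term operation $t$ satisfies
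$$t(C,C,B)\cup t(C,B,C)\cup t(B,C,C)\subseteq C .$$
A subuniverse of a product is **subdirect** if it projects onto each factor. A subdirect binary relation is **linked** if it is connected as a bipartite graph.

We use three known theorems.

**Theorem 2.4** ([5, 18]). *For a finite set $\Gamma$ of relations on a finite domain, $\mathrm{CSP}(\Gamma)$ is in P if $\Gamma$ has a Siggers polymorphism, and is NP-complete otherwise.*

**Theorem 2.5** ([2, 14]). *A finite idempotent algebra with a Siggers term operation has a cyclic term operation of every prime arity larger than its size. A finite algebra with a cyclic term operation has a Siggers term operation.*

The third is the Absorption Theorem of Barto and Kozik [2], in the ternary form that comes from Zhuk's central subuniverses [19]; see [1, Section 4].

**Theorem 2.6.** *Let $M_1,M_2$ be finite idempotent algebras with a common cyclic term. If $M_1\times M_2$ has a proper linked subdirect subuniverse, then $M_1$ or $M_2$ has a proper ternary absorbing subuniverse.*

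## 3 Our contributions and discussions

**1.** Our main result is Theorem 7.1. For every finite $D$ and every class $\mathcal K$ of DFAs over $D$, the problem $\mathrm{AutCSP}^*(\mathcal K)$ is in P if $\Gamma_{\mathcal K}$ has a Siggers polymorphism, and is NP-complete otherwise. The dichotomy of [10] is the case of two domain elements, one fixed automaton and listed scopes.

**2.** The algorithm only needs to find violated constraints. Theorem 6.1 shows that, for a fixed Siggers polymorphism and $n$ variables, constraint generation can be made to stop within $|D|^2n(n+1)/2$ rounds. This bound depends on neither the number of constraints nor their arities.

**3.** The algebraic core is Theorem 5.8. The algorithms for Mal'tsev and edge polymorphisms [6, 12, 13] describe a relation by a *signature* made of forks and small projections. In that setting, an invariant subrelation with the same signature is the whole relation. This fails for general Siggers polymorphisms, as the long descending chains in Example 2.3 show. We prove that such a subrelation still contains every *stable point* of the relation, and that binary projections and forks suffice for this.

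Our stable sets are a simple variant of Zhuk's chains of strong and linear subuniverses [19, 20], and the name comes from Brady [4]. Lemmas 5.5–5.7 are modelled on Zhuk's intersection properties [20]. Lemma 5.7 is also akin to Bulatov's rectangularity results [5]. Lemma 5.2 is a known property of minimal Taylor algebras [1]. We prove all of these in the form we need.

**4.** Each round solves finite instances. Proposition 4.3 does this by a short adaptation of the recent algorithms of Zhuk [21] and Bodirsky [3]. It already answers the question of [10] for listed scopes. Its running time grows with the number of constraints, so here it serves only as a subroutine.

**5.** The determinism assumption in Theorem 7.1 cannot be dropped unless P = PSPACE (Proposition 7.2). For one fixed automaton, a separate argument extends the dichotomy to context-free sets of scopes (Theorem 7.3).

## 4 Finitely many automatic constraints

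We recall Bodirsky's procedure [3, Section 2]. Let $d=|D|\ge2$, let $q\le d$ be a prime, and let $\emptyset\ne B\subseteq D$. Identify two words over $B$ if every word of length at most $\lfloor d/2\rfloor$ occurs in them, as a scattered subword, equally often modulo $q$. The classes form a finite $q$-group $G_q(B)$ under concatenation. Write $[b]$ for the class of the letter $b$.

Consider a finite instance in which no scope repeats a variable. The procedure keeps a list of values for each variable, initially $D$. To test a value $b$ of $x$, it copies the lists, sets the list of $x$ to $\{b\}$, and enforces arc consistency. This produces a set $B_y$ of values for each variable $y$. For each constraint $C$, let $B_C$ be the set of its tuples that respect these sets.

The test passes if all these sets are nonempty and, for each prime $q\le d$, the following holds.

> **(W)** There are words $W_y\in B_y^*$ and $W_C\in B_C^*$, all of length $1$ modulo $q$, such that for every $y$ in the scope of $C$, the column of $W_C$ at $y$ equals $W_y$ in $G_q(B_y)$.

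Values that fail are deleted from their lists, until all remaining values pass.

For a constraint $C$ with scope $y_1\cdots y_k$ and a word $w\in B_{y_1}\times\dots\times B_{y_k}$, put
$$[\![w]\!]=([w_1],\dots,[w_k])\in G_q(B_{y_1})\times\dots\times G_q(B_{y_k}).$$
Let $H_C$ be the subgroup generated by $\{[\![w]\!]:w\in B_C\}$.

**Theorem 4.1** (Bodirsky [3, Sections 2–4], using Zhuk [21, Corollary 5.32]).

1. *If the relations of the instance have a common Siggers polymorphism, then the instance has a solution if and only if no list becomes empty.*
2. *For fixed $D$, condition* (W) *can be decided in polynomial time from the scopes, the sets $B_y$, and generating sets of the groups $H_C$.*

Part 1 holds for relations of any arity. Part 2 is a computation of the intersection of two subgroups of a permutation $q$-group. It remains to obtain generators from an automaton.

**Lemma 4.2.** *Given an automatic constraint $C=\langle y_1\cdots y_k,\mathcal A\rangle$ with distinct variables, and sets $B_{y_1},\dots,B_{y_k}$, one can compute the unary projections of $B_C$ and a generating set of $H_C$ in polynomial time.*

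*Proof.* Unfold $\mathcal A$ into a graph with layers $0,\dots,k$. Between layers $i-1$ and $i$, keep the transitions with labels in $B_{y_i}$. Delete all vertices and edges that lie on no accepting path. The remaining labels give the unary projections.

For each remaining vertex $v$, choose the label $u_v$ of a path from an initial vertex in layer $0$ to $v$. Also choose the label $z_v$ of a path from $v$ to an accepting vertex in layer $k$. Consider the words $u_vz_v$ for all vertices $v$, and $u_vaz_{v'}$ for all edges $e=(v,a,v')$. They belong to $B_C$, and we claim that their images generate $H_C$.

For an edge $e=(v,a,v')$ ending in layer $i$, put
$$\delta_e=[\![u_vaz_{v'}]\!]\cdot[\![u_{v'}z_{v'}]\!]^{-1}.$$
This element is trivial in all coordinates after $i$. Hence $\delta_e\cdot[\![u_{v'}z]\!]=[\![u_vaz]\!]$ for every suffix $z$ of length $k-i$ that respects the lists. If an accepting path $e_1,\dots,e_k$ has label $w$ and ends at $v$, then $k$ applications of this identity give
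$$[\![w]\!]=\delta_{e_1}\cdots\delta_{e_k}\cdot[\![u_v]\!].$$
Since $z_v$ is empty, $u_v$ is one of the chosen words. ∎

**Proposition 4.3.** *Fix $D$. There is a polynomial-time algorithm that decides the satisfiability of a finite list of automatic constraints whose relations have a common Siggers polymorphism. The automata are part of the input and may be nondeterministic.*

*Proof.* The case $|D|=1$ is trivial. Otherwise, replace each occurrence of a variable in a scope by a fresh copy, tied to the original by an equality constraint. Equality is automatic and is preserved by every operation. Now run the procedure above. It performs polynomially many tests, and each takes polynomial time by Lemma 4.2 and Theorem 4.1(2). It is correct by Theorem 4.1(1). ∎

## 5 Stable points

Throughout this section, $\sigma$ is a fixed Siggers operation on $D$.

### 5.1 Choosing the algebra

We begin with a standard reduction.

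**Lemma 5.1.** *There are a unary term operation $\varrho$ of $(D;\sigma)$ with image $D_0$, an odd prime $p$, and an idempotent cyclic operation $c:D_0^p\to D_0$ such that:*

1. *$c$ is the restriction of a term operation of $(D;\sigma)$;*
2. *if $c'$ is a $p$-ary cyclic term operation of $(D_0;c)$, then $c$ is a term operation of $(D_0;c')$.*

*Proof.* Choose a unary term operation $\varrho$ whose image $D_0$ has minimum size. By minimality, $u(x)=\varrho(\sigma(x,x,x,x))$ permutes $D_0$, so its inverse on $D_0$ is a power of $u$. Thus $\sigma_0=u^{-1}\circ\varrho\circ\sigma$, restricted to $D_0$, is an idempotent Siggers operation. It is the restriction of a term operation of $(D;\sigma)$.

Let $p>|D_0|$ be an odd prime. By Theorem 2.5, $(D_0;\sigma_0)$ has $p$-ary cyclic term operations. Among these finitely many operations, choose $c$ so that the set of term operations of $(D_0;c)$ is minimal under inclusion. ∎

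If $\sigma$ preserves $R\subseteq D^k$, then $c$ preserves $R\cap D_0^k$, and $\varrho$ maps $R$ into $R\cap D_0^k$. So a family of constraints preserved by $\sigma$ has a solution if and only if it has one with values in $D_0$.

For the rest of this section, an *algebra* is a finite algebra obtained from $(D_0;c)$ by products, subalgebras and homomorphic images. Define
$$f(x,y,z)=c(\underbrace{x,\dots,x}_{(p-1)/2},\underbrace{y,\dots,y}_{(p-1)/2},z).$$
Write $C\lhd B$ if $C$ is ternary absorbing in $B$ with respect to this particular term. We allow $C=B$.

**Lemma 5.2.** *If $B$ is a subalgebra of $D_0$ and $C$ is ternary absorbing in $B$, then $C\lhd B$.*

*Proof.* Let $t$ witness the absorption. Ternary majority generates all monotone self-dual Boolean functions, so some term in it computes $p$-ary majority. Replace ternary majority by $t$ in this term, and call the resulting operation $\mu$. Induction on the term shows that $\mu(\mathbf b)\in C$ whenever $\mathbf b\in B^p$ has more than half of its entries in $C$.

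Let $\tau$ denote the cyclic shift. The operation
$$c'(\mathbf x)=c\bigl(\mu(\mathbf x),\mu(\tau\mathbf x),\dots,\mu(\tau^{p-1}\mathbf x)\bigr)$$
is cyclic and has the same property as $\mu$. Since $p$ is odd, $c'$ preserves $P=(C\times B)\cup(B\times C)$. By Lemma 5.1(2), so does $c$.

Suppose the entries of $\mathbf b\in B^p$ outside $C$ lie in an interval of length $\ell<p/2$. In each position, at least one of $\mathbf b$ and $\tau^\ell\mathbf b$ has its entry in $C$. Hence $(c(\mathbf b),c(\tau^\ell\mathbf b))\in P$. The two values are equal, so $c(\mathbf b)\in C$. Apply this to each of the three blocks of arguments in the definition of $f$. ∎

### 5.2 Stable sets

Call an algebra $M$ **basic** if it is a simple quotient of a subalgebra of $D_0$, has at least two elements, and has no proper ternary absorbing subuniverse.

**Definition 5.3.** A subuniverse $C$ of an algebra $B$ is a **step** of $B$ in either of two cases:

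- $C\lhd B$ (an *absorbing step*);
- $C=h^{-1}(m)$, where $h$ is a homomorphism from $B$ onto a basic algebra $M$ and $m\in M$ (a *dividing step*).

A set $C$ is **stable** in an algebra $E$ if there is a chain $E=B_0\supseteq\dots\supseteq B_k=C$ in which each $B_{j+1}$ is a step of $B_j$. An element $a$ is a **stable point** of $E$ if $\{a\}$ is stable in $E$.

Stable sets are nonempty subuniverses. Two facts follow directly from the definitions.

**(A)** Let $C\lhd B$. If a subuniverse $Z$ meets $C$, then $C\cap Z\lhd B\cap Z$. If $h$ is a homomorphism defined on $B$, then $h(C)\lhd h(B)$. In particular, $h(C)=h(B)$ when $h(B)$ is a singleton or is basic.

**(B)** Under a surjective homomorphism, the preimage of a step is a step of the same kind. Hence the preimage of a stable set is stable.

**Lemma 5.4.**

1. *Every subalgebra $B$ of $D_0$ with $|B|\ge2$ has a proper step.*
2. *A subdirect subuniverse of a product of two basic algebras is the whole product or the graph of a bijection.*

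*Proof.* (1) If $B$ has a proper ternary absorbing subuniverse, use Lemma 5.2. Otherwise, the quotient of $B$ by a maximal proper congruence is basic, because preimages of ternary absorbing subuniverses are ternary absorbing. Any block of this congruence is a proper step.

(2) The connected components of the relation induce a congruence on each factor. If there is one component, the relation is the whole product by Theorem 2.6. Otherwise both congruences are proper. By simplicity both are equality, and the relation is a bijection. ∎

**Lemma 5.5.** *Let $B$ and $Z$ be stable in $E$, with $B\cap Z\neq\emptyset$.*

1. *If $h$ is a homomorphism from $B$ onto a basic algebra $M$, then $h(B\cap Z)$ is a singleton or equals $M$.*
2. *$B\cap Z$ is stable in $E$.*

*Proof.* (1) We use induction on the sum of the lengths of chains for $B$ and $Z$. If the chain for $Z$ has length zero, then $h(B\cap Z)=M$. Otherwise let $Z'$ precede $Z$ in its chain. By induction, $h(B\cap Z')$ is a singleton or $M$. In the first case we are done, so assume that it is $M$.

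If $Z\lhd Z'$, then $h(B\cap Z)=M$ by (A).

Suppose $Z=g^{-1}(m')$, where $g$ maps $Z'$ onto a basic algebra $M'$. Apply the induction hypothesis to $Z'$, $B$ and $g$. If $g(B\cap Z')$ is a singleton, it is $\{m'\}$, and so $B\cap Z=B\cap Z'$. Otherwise
$$\{(h(e),g(e)):e\in B\cap Z'\}$$
is subdirect in $M\times M'$. Its fibre over $m'$ is $h(B\cap Z)$. By Lemma 5.4(2), this fibre is a singleton or $M$.

(2) Intersect the chain for $B$ with $Z$. An absorbing step remains an absorbing step by (A). By part 1, a dividing step remains a dividing step or becomes an equality. So $B\cap Z$ is stable in $Z$, and hence in $E$. ∎

The next lemma shows that an absorbing step can be checked against stable sets one at a time.

**Lemma 5.6.** *Let $B,Z_1,\dots,Z_r$ be stable in $E$, and let $C\lhd B$. Suppose that $B\cap Z_1\cap\dots\cap Z_r\ne\emptyset$ and that $C$ meets each $Z_j$. Then $C\cap Z_1\cap\dots\cap Z_r\neq\emptyset$.*

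*Proof.* By Lemma 5.5(2) and induction on $r$, it suffices to treat $r=2$. Let $(X_i)$ and $(Y_j)$ be chains from $E$ to $Z_1$ and $Z_2$. Suppose the conclusion fails, and choose $i,j$ with $C\cap X_i\cap Y_j=\emptyset$ and $i+j$ least. Since $C$ meets both $Z_1$ and $Z_2$, we have $i,j\ge1$. Thus there are elements
$$e_1\in B\cap X_i\cap Y_j,\qquad e_2\in C\cap X_{i-1}\cap Y_j,\qquad e_3\in C\cap X_i\cap Y_{j-1}.$$

Suppose $X_i=h^{-1}(m)$ is a dividing step of $X_{i-1}$. By Lemma 5.5, the set $h(B\cap X_{i-1}\cap Y_j)$ is a singleton or is basic. It contains $m=h(e_1)$. By (A) it equals $h(C\cap X_{i-1}\cap Y_j)$. So $C\cap X_i\cap Y_j\neq\emptyset$, a contradiction. The same argument applies if $Y_j$ is a dividing step of $Y_{j-1}$.

Hence both steps are absorbing. All of $e_1,e_2,e_3$ lie in $B\cap X_{i-1}\cap Y_{j-1}$, and each of $C,X_i,Y_j$ contains two of them. Therefore $f(e_1,e_2,e_3)\in C\cap X_i\cap Y_j$, again a contradiction. ∎

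For dividing steps, we show that a choice available over an arbitrary point is also available over a stable point.

**Lemma 5.7.** *Let $R$ be a subdirect subuniverse of $U\times E$, and let $u$ be a stable point of $U$. Let $B$ be stable in $E$, and let $h$ be a homomorphism from $B$ onto a basic algebra $M$. Suppose that*
$$(u,a),\ (v,a),\ (v,b)\in R$$
*for some $v\in U$ and some $a,b\in B$ with $h(a)\ne h(b)$. Then for every $m\in M$ there is $e\in B$ with $(u,e)\in R$ and $h(e)=m$.*

*Proof.* Consider the algebra
$$Q=\{(x,y,y'):(x,y)\in R,\ (x,y')\in R\}.$$
It is subdirect in $U\times E\times E$. Take a chain of steps $U=U_0\supseteq\dots\supseteq U_k=\{u\}$, and put
$$Z_j=\{(x,y,y')\in Q: x\in U_j,\ y\in h^{-1}(h(a)),\ y'\in B\}.$$
Each $Z_j$ contains $(u,a,a)$. So it is stable in $Q$ by (B) and Lemma 5.5(2).

The map $\hat h(x,y,y')=h(y')$ is a homomorphism from the stable set $\{(x,y,y')\in Q:y'\in B\}$ onto $M$. We show by induction that $\hat h(Z_j)=M$. The case $j=k$ gives the lemma.

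The set $Z_0$ contains $(u,a,a)$ and $(v,a,b)$, so $\hat h(Z_0)$ is not a singleton. By Lemma 5.5(1), it is $M$.

Assume $\hat h(Z_j)=M$. If $U_{j+1}\lhd U_j$, then $Z_{j+1}\lhd Z_j$, and (A) gives $\hat h(Z_{j+1})=M$.

Otherwise $U_{j+1}=g^{-1}(m')$, where $g$ maps $U_j$ onto a basic algebra $M'$. Put $\hat g(x,y,y')=g(x)$ on the stable set $\{(x,y,y')\in Q:x\in U_j\}$. By Lemma 5.5(1), $\hat g(Z_j)$ is a singleton or $M'$. If it is a singleton, then $Z_{j+1}=Z_j$. If it is $M'$, then
$$P=\{(\hat g(z),\hat h(z)):z\in Z_j\}$$
is subdirect in $M'\times M$. Whenever $(x,y,y')\in Z_j$, we also have $(x,y,y)\in Z_j$. Hence $P$ contains $M'\times\{h(a)\}$ and is not a bijection. By Lemma 5.4(2), $P=M'\times M$. Its fibre over $m'$ is $\hat h(Z_{j+1})$, which therefore equals $M$. ∎

### 5.3 Signatures determine stable points

Let $S\subseteq D_0^n$. As in [6], a **fork** of $S$ is a triple $(i,a,b)$ such that $wa,wb\in\pi_{[i]}S$ for some $w\in D_0^{i-1}$. We allow $a=b$, so the forks determine the unary projections.

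The **signature** $\mathrm{sig}(S)$ consists of the forks of $S$ and all quadruples $(i,j,a,b)$ with $i<j$ and $(a,b)\in\pi_{\{i,j\}}S$. It is monotone in $S$, and
$$|\mathrm{sig}(S)|\le |D|^2\,n(n+1)/2. \tag{1}$$

**Theorem 5.8.** *Let $T\subseteq S$ be subuniverses of $(D_0;c)^n$ with $\mathrm{sig}(T)=\mathrm{sig}(S)$. Then $T$ contains every stable point of $S$.*

*Proof.* Let $\varphi$ be a stable point of $S$. We prove by induction on $i$ that $\pi_{[i]}\varphi\in\pi_{[i]}T$. The case $i=1$ holds because $S$ and $T$ have the same unary projections.

Let $i\ge2$. To use the stability of $\varphi$ in each coordinate, we replace each coordinate by a copy of $S$. Define
$$R=\{(\psi_1,\dots,\psi_i)\in S^i:\ (\psi_1(1),\psi_2(2),\dots,\psi_i(i))\in\pi_{[i]}T\}.$$
This is a subuniverse of $S^i$. It is subdirect because $S$ and $T$ have the same unary projections.

Let $U=\pi_{[i-1]}R$, and regard $R$ as a subdirect subuniverse of $U\times S$. By the induction hypothesis, $u=(\varphi,\dots,\varphi)$ belongs to $U$. By (B) and Lemma 5.5(2), it is a stable point of $U$. The set
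$$X=\{\psi\in S:(u,\psi)\in R\}$$
is nonempty, and we must show that it contains $\varphi$.

Suppose it does not. A chain of steps from $S$ to $\{\varphi\}$ then has consecutive members $B\supseteq C$ such that $X$ meets $B$ but not $C$. Choose $\psi\in X\cap B$.

*Case 1: $C\lhd B$.* Let $\hat B$ and $\hat C$ consist of the elements of $R$ whose last coordinate lies in $B$ and in $C$, respectively. For $j<i$, let $Z_j$ consist of those whose $j$th coordinate is $\varphi$. By (B), the sets $\hat B$ and $Z_j$ are stable in $R$, and $\hat C\lhd\hat B$.

The element $(u,\psi)$ lies in $\hat B\cap Z_1\cap\dots\cap Z_{i-1}$. For each $j<i$ we have
$$(\varphi(j),\varphi(i))\in\pi_{\{j,i\}}S=\pi_{\{j,i\}}T .$$
So some element of $R$ has $\varphi$ in both coordinates $j$ and $i$, and it lies in $\hat C\cap Z_j$. Lemma 5.6 now gives an element of $\hat C\cap Z_1\cap\dots\cap Z_{i-1}$. Its last coordinate is in $X\cap C$, a contradiction.

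*Case 2: $C$ is a dividing step of $B$.* Then $C=h^{-1}(h(\varphi))$ for a homomorphism $h$ from $B$ onto a basic algebra, and $h(\psi)\neq h(\varphi)$.

Put $w=\pi_{[i-1]}\varphi$. Both $w\psi(i)$ and $w\varphi(i)$ belong to $\pi_{[i]}S$. Hence $(i,\psi(i),\varphi(i))$ is a fork of $S$, and so of $T$. Let $w'$ be a prefix witnessing it in $T$. For each $j<i$, choose $v_j\in S$ with $v_j(j)=w'(j)$. Then $v=(v_1,\dots,v_{i-1})$ satisfies $(v,\psi),(v,\varphi)\in R$. Since also $(u,\psi)\in R$, Lemma 5.7 shows that $X$ meets $C$, a contradiction. ∎

## 6 Constraints given by a separation oracle

Let $\mathcal F$ be a possibly infinite family of automatic constraints on $V$. A **separation oracle** for $\mathcal F$ receives an assignment $\varphi:V\to D$. It either confirms that $\varphi$ satisfies $\mathcal F$, or returns a member of $\mathcal F$ that $\varphi$ violates.

**Theorem 6.1.** *Fix a finite domain $D$ and a Siggers operation $\sigma$ on $D$. Suppose that $\sigma$ preserves the relation of every constraint in $\mathcal F$, and let $n=|V|$. Given $V$ and a separation oracle for $\mathcal F$, a deterministic algorithm finds a solution of $\mathcal F$ or reports that none exists. It makes at most*
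$$|D|^2\,n(n+1)/2$$
*oracle calls. Its running time is polynomial in $n$ and the size of the largest constraint returned.*

*Proof.* Identify $V$ with $[n]$, and take $D_0$ and $c$ from Lemma 5.1. The algorithm keeps a finite set $\mathcal F_0\subseteq\mathcal F$, initially empty. Let $S\subseteq D_0^n$ be the set of solutions of $\mathcal F_0$ with values in $D_0$. It is a subuniverse of $(D_0;c)^n$. Repeat the following.

1. If $S=\emptyset$, report that there is no solution.
2. Compute a stable point $\varphi$ of $S$.
3. Call the oracle on $\varphi$. If it confirms, output $\varphi$. Otherwise add the returned constraint to $\mathcal F_0$.

An assignment output in Step 3 is a solution. A report in Step 1 is correct by the observation after Lemma 5.1.

*Number of calls.* Suppose a round replaces $S$ by $T$. Then $T\subseteq S$, and $T$ omits the stable point $\varphi$. By Theorem 5.8, $\mathrm{sig}(T)\subsetneq\mathrm{sig}(S)$. A call is made only when $S$, and hence $\mathrm{sig}(S)$, is nonempty. The bound follows from (1).

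*Time per round.* Restrict all automata to the alphabet $D_0$. By Theorem 2.5, $(D_0;c)$ has a Siggers term operation. Proposition 4.3 therefore decides the satisfiability of $\mathcal F_0$ together with any unary constraints that are subuniverses of $(D_0;c)$. Singletons are subuniverses, so it also computes the unary projections of the solution set of any such instance. This handles Step 1.

For Step 2, start with $S_0=S$. If $B=\pi_{\{x\}}S_j$ has at least two elements for some variable $x$, choose a proper step $C$ of $B$. One exists by Lemma 5.4(1), and it can be read from a fixed finite table. Add the temporary constraint $x\in C$, and let $S_{j+1}$ be the new solution set. By (B), $S_{j+1}$ is a step of $S_j$.

After at most $n|D|$ restrictions, the solution set is a singleton $\{\varphi\}$. By construction, $\varphi$ is a stable point of $S$. The temporary constraints are then discarded. Since $\mathcal F_0$ has $O(n^2)$ members, every round takes polynomial time. ∎

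## 7 Dichotomy for automatic schemes

### 7.1 Regular sets of scopes

**Theorem 7.1.** *Let $D$ be a fixed finite domain, and let $\mathcal K$ be any class of DFAs over $D$. If $\Gamma_{\mathcal K}$ has a Siggers polymorphism, then $\mathrm{AutCSP}^*(\mathcal K)$ is decidable in polynomial time, and a solution can be found in polynomial time when one exists. Otherwise $\mathrm{AutCSP}^*(\mathcal K)$ is NP-complete.*

*Proof.* Given a scheme $\langle\mathcal B,\mathcal A\rangle$ and an assignment $\varphi$, form a product automaton over $V$. On the letter $x$, its first component follows a transition of $\mathcal B$ labelled $x$. Its second component follows the transition of $\mathcal A$ labelled $\varphi(x)$.

As $\mathcal A$ is deterministic, $\varphi$ violates the scheme exactly when some reachable pair of states is accepting in $\mathcal B$ and rejecting in $\mathcal A$. Breadth-first search decides this. If there is such a pair, the search returns a violated scope that is shorter than the number of pairs. In particular, the problem is in NP.

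Suppose $\Gamma_{\mathcal K}$ has a Siggers polymorphism $\sigma$. Reject at once if, in some scheme, $\mathcal B$ accepts the empty word and $\mathcal A$ does not. Otherwise the instance is equivalent to the family
$$\mathcal F=\{\langle\mathbf s,\mathcal A_i\rangle:\ \mathbf s\in\mathcal L(\mathcal B_i),\ |\mathbf s|\ge1\}.$$
The search above is a polynomial-time separation oracle for $\mathcal F$, and its answers have polynomial size. Apply Theorem 6.1.

Suppose there is no Siggers polymorphism. We argue as in [10]. There are finitely many Siggers operations on $D$, and each fails to preserve some relation of $\Gamma_{\mathcal K}$. Choosing one such relation for each operation gives a finite language $\Gamma\subseteq\Gamma_{\mathcal K}$ without a Siggers polymorphism. By Theorem 2.4, $\mathrm{CSP}(\Gamma)$ is NP-complete. Each of its constraints can be written as a scheme with a single scope and one of finitely many fixed automata from $\mathcal K$. ∎

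A fixed automaton can be determinized in advance, so the theorem applies to every fixed $\mathcal A$. For automata in the input, nondeterminism changes the complexity.

**Proposition 7.2.** *Let $\mathcal K_\vee$ be the class of all nondeterministic automata $\mathcal A$ over $\{0,1\}$ such that $\vee$ preserves $\Gamma_{\mathcal A}$. Then $\Gamma_{\mathcal K_\vee}$ has a Siggers polymorphism, but $\mathrm{AutCSP}^*(\mathcal K_\vee)$ is PSPACE-complete.*

*Proof.* Four-ary disjunction is a Siggers polymorphism. The problem is in PSPACE, since one can try all assignments and test each language inclusion in polynomial space.

For hardness, we reduce from the universality problem for nondeterministic automata over $\{0,1\}$, which is PSPACE-complete [15]. Given such an automaton $\mathcal N$, replace each $0$-transition by two paths labelled $01$ and $11$. Replace each $1$-transition by two paths labelled $10$ and $11$. The language of the resulting automaton $\mathcal A$ is closed under changing zeros to ones, so $\mathcal A\in\mathcal K_\vee$.

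Take two variables $x,y$ and the unary constraints $x=0$ and $y=1$, both of which are preserved by $\vee$. Add the scheme with scopes $(xy+yx)^*$ and automaton $\mathcal A$. This instance has a solution exactly when $(01+10)^*\subseteq\mathcal L(\mathcal A)$, that is, when $\mathcal N$ accepts every word. ∎

### 7.2 Context-free sets of scopes

For a grammar, the shortest violated scope may be exponentially long, so Theorem 6.1 gives no polynomial bound. When $\mathcal A$ is fixed, we can instead reduce to a finite language. The use of subsets of a monoid as values is classical for language inclusions [7, 9]. What we need is that cyclic polymorphisms extend to these subsets.

**Theorem 7.3.** *Fix an automaton $\mathcal A$ over $D$. Consider the problem of deciding, given a context-free grammar $\mathcal G$ with terminal alphabet $V$, whether some $\varphi:V\to D$ satisfies $\varphi(\mathcal L(\mathcal G))\subseteq\mathcal L(\mathcal A)$. This problem is in P if $\Gamma_{\mathcal A}$ has a Siggers polymorphism, and is NP-complete otherwise.*

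*Proof.* Fix a homomorphism $\eta:D^*\to N$ to a finite monoid and a set $F\subseteq N$ with $\mathcal L(\mathcal A)=\eta^{-1}(F)$. In polynomial time, rewrite $\mathcal G$ so that its rules have the forms $X\to YZ$, $X\to x$ and $X\to\varepsilon$.

We build a CSP instance over the fixed domain $D\times 2^N$. Its variables are the terminals and nonterminals of $\mathcal G$. Write $(a_v,P_v)$ for the value of a variable $v$. The constraints are:

- $P_YP_Z\subseteq P_X$ for each rule $X\to YZ$;
- $\eta(a_x)\in P_X$ for each rule $X\to x$;
- $1\in P_X$ for each rule $X\to\varepsilon$;
- $P_{X_0}\subseteq F$ for the start symbol $X_0$.

Suppose $\varphi(\mathcal L(\mathcal G))\subseteq\mathcal L(\mathcal A)$. We obtain a solution by putting $a_x=\varphi(x)$ and $P_X=\{\eta(\varphi(w)): X\text{ derives }w\}$, with the unused components chosen arbitrarily.

Conversely, given a solution, put $\varphi(x)=a_x$. Induction on derivations gives $\eta(\varphi(w))\in P_X$ whenever $X$ derives $w$. The last constraint then gives the inclusion. So the problem reduces to the CSP of four fixed relations, and in particular it is in NP.

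Suppose $\Gamma_{\mathcal A}$ has a Siggers polymorphism. By Lemma 5.1, it has the cyclic polymorphism $\bar c(x_1,\dots,x_p)=c(\varrho(x_1),\dots,\varrho(x_p))$. On $2^N$, define
$$\hat c(P_1,\dots,P_p)=\{\eta(\bar c(u_1,\dots,u_p)):\ u_i\in D^*,\ |u_1|=\dots=|u_p|,\ \eta(u_i)\in P_i\}.$$
This operation is cyclic, and hence so is the product operation $(\bar c,\hat c)$ on $D\times2^N$.

The product operation preserves the first relation because
$$\bar c(u_1,\dots,u_p)\,\bar c(v_1,\dots,v_p)=\bar c(u_1v_1,\dots,u_pv_p).$$
For the second and third relations, take words $u_i$ of length one and zero, respectively. It preserves the fourth because $\bar c$ maps accepted words of equal length to an accepted word. Theorems 2.5 and 2.4 now put the problem in P.

If there is no Siggers polymorphism, hardness follows as in Theorem 7.1, since a finite list of scopes is generated by a grammar of linear size. ∎

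## 8 Conclusion

Over a fixed finite domain, and for relations given by DFAs, a Siggers polymorphism keeps the CSP tractable even when the constraints form an infinite regular family. Three questions remain.

1. We prove Theorem 7.3 only for a fixed automaton. Does it hold when a DFA is part of the input?
2. Can the quadratic number of oracle calls in Theorem 6.1 be reduced?
3. That number is polynomial in $|D|$, but our time bound assumes a fixed domain. Is there a polynomial-time algorithm when $D$ and an idempotent Siggers operation are also part of the input?

## References

[1] L. Barto, Z. Brady, A. Bulatov, M. Kozik, D. Zhuk. Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. *TheoretiCS* 3, 2024. arXiv:2104.11808.

[2] L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1), 2012.

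[3] M. Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838.

[4] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[5] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[6] A. Bulatov, V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing* 36(1), 2006.

[7] C. Camino, V. Diekert, B. Dundua, M. Marin, G. Sénizergues. Regular matching problems for infinite trees. arXiv:2004.09926.

[8] H. Chen, M. Grohe. Constraint satisfaction with succinctly specified relations. *Journal of Computer and System Sciences* 76(8), 2010.

[9] J. H. Conway. *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.

[10] X. Gong, X. Wang, B. Khoussainov, A. Bulatov. Automatic constraint satisfaction problem. arXiv:2604.19266.

[11] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1(2), 1981.

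[12] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing* 39(7), 2010.

[13] A. Kalampakas. Automatic constraints with few subpowers and graphoid recognition. arXiv:2609.07891.

[14] K. Kearnes, P. Marković, R. McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis* 72, 2014.

[15] A. Meyer, L. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.

[16] G. Pesant. A regular language membership constraint for finite sequences of variables. *CP*, 2004.

[17] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[18] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67(5), 2020.

[19] D. Zhuk. Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593.

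[20] D. Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080.

[21] D. Zhuk. Universal algorithms for the Constraint Satisfaction Problem. arXiv:2612.39321.
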